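# Optimal error exponents for the regression slope by means of cograduation indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_i=\alpha+\beta x_i+\epsilon_i$, with iid errors of density $f$, the slope can be estimated by the value of $b$ at which a cograduation index between the ranks of $x_i$ and those of $Y_i-bx_i$ changes sign. For every log-concave $f$, such an estimator is shown to make the probability of an error larger than $\delta$ vanish at the best exponential rate available to any equivariant estimator. This holds for every $\delta$ when the $x_i$'s are sampled from a symmetric log-concave density, and for every $\delta$ up to a positive threshold when they are equally spaced. The index depends on $f$, $\delta$ and the design, and it yields exact distribution-free confidence intervals. The threshold cannot be removed: with standard normal errors and equally spaced points in $[-1,1]$, ranks match the exponent of least squares for $\delta\le\sqrt6$, but not for $\delta>3$. Among positive densities with finite Fisher information, log-concavity is also necessary for a monotone index to reach the Chernoff bound at all small $\delta$.

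## 1. Introduction and summary

Let $N\ge2$ responses follow the model
$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,\dots,N,$$
in which

a) the values $x_1<\dots<x_N$ are observed;

b) the errors are iid with density $f$, and independent of the $x_i$'s;

c) $\alpha$ and $\beta$ are unknown, and $\beta$ is to be estimated.

Theil [1] and Sen [2] estimate $\beta$ by the slope at which Kendall's $\tau$ between the residuals and the $x_i$'s changes sign. Adichie [3] does the same with linear rank statistics. Cifarelli [4] uses Gini's cograduation index, which is proportional to
$$\sum_i\big(|N+1-i-\pi_i|-|i-\pi_i|\big),\tag{1}$$
$\pi_i$ being the rank of the $i$-th residual. He proves that the index is monotone in the trial slope, derives an exact confidence interval, and compares his estimator with least squares and with that of Theil and Sen. Further indices are studied in [5]. Behind these comparisons lies a general question: how much accuracy must be given up when both variables enter the index only through their ranks?

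For errors of the order of the standard deviation of the estimator, the answer follows from Hájek's theory [6]: in regular cases nothing is lost if the scores are well chosen. This says nothing about the probability of a large error. Following Bahadur [7], one can instead fix a tolerance $\delta$ and examine the exponential rate of $P\{|\hat\beta-\beta|>\delta\}$. For a location parameter, Huber [8] reduced this problem to a test between the values $+\delta$ and $-\delta$. Sievers [9] bounded the rate of any equivariant estimator by the Chernoff information [10] of that test; see also [11]. With log-concave errors the bound is attained by inverting the likelihood ratio, which uses the actual observations.

The closest result for ranks is Hájek's theorem [12] that they are asymptotically sufficient in the Bahadur sense. It concerns tests in which the ranking is uniform under the null hypothesis and only the level is exponentially small. Other large deviation efficiencies of rank tests are treated in [13]. Estimation raises a different difficulty, because two *dependent* alternatives must be separated, with both errors exponentially small. Ranks do not detect increasing transformations of the axes. Each alternative can therefore be deformed in its own way, and one might expect some deformation to bring it closer to the other.

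The main result of this paper is that, under log-concavity and for the designs and tolerances specified in Theorem 2, no deformation does so. A cograduation index then reaches the Chernoff bound exactly. No earlier result of this kind at a fixed $\delta$ is known to the author. A hint of it is contained in (1). For double exponential errors, the log-likelihood ratio between the slopes $\delta$ and $-\delta$ is $\sum_i(|y_i+\delta x_i|-|y_i-\delta x_i|)$, which is Gini's formula with values in place of centred ranks.

Section 2 fixes the notation and section 3 gives the bound. Section 4 finds the best index for every $N$. Section 5 contains the main theorem; an inequality needed for fixed designs is proved in the Appendix. Section 6 shows that log-concavity is necessary. Section 7 returns to the three distributions examined in [4]: the normal, the double exponential and the Cauchy.

## 2. Problem settings

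Let $g$ be an even density with distribution function $\Gamma$. Two designs are considered.

**(R)** *Random design.* The density $g$ is log-concave, and the $x_i$'s are the ordered values of a sample from it.

**(F)** *Fixed design.* The density $g$ is non-increasing in $|x|$ and vanishes outside $[-1,1]$, and $x_i=\Gamma^{-1}\big((i-\frac12)/N\big)$.

A uniform $g$ in (F) gives the *equally spaced design* $x_i=(2i-N-1)/N$. Up to origin and unit, this is the case $x_i=i$ of [4]. The intercept will be set to zero throughout.

A pair $i<j$ is an *inversion* of the permutation $\pi$ if $\pi_i>\pi_j$. A real function $T$ of $\pi$ is called a *monotone index* if it does not decrease when the two entries of an inversion are interchanged. The indices of Gini, Spearman and Kendall are examples. For every monotone index,
$$\text{if every inversion of }\sigma\text{ is an inversion of }\pi,\text{ then }T(\sigma)\ge T(\pi).\tag{2}$$
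Indeed, if $\sigma\ne\pi$, some two positions carrying consecutive values in $\pi$ are ordered differently by $\sigma$. They form an inversion of $\pi$, and interchanging them removes that inversion alone. One concludes by induction.

Let $\pi(b)$ be the vector of ranks of $Y_i-bx_i$, defined except for finitely many $b$. Its set of inversions grows with $b$, so $T(\pi(b))$ is non-increasing. The *cograduation estimator* based on $T$ is
$$\tilde\beta_T=\sup\{b:\ T(\pi(b))>0\}.\tag{3}$$
When the index vanishes on an interval, [4] takes its midpoint. Here all statements refer to the endpoint (3).

Given $\delta>0$, let $P_\pm$ be the distribution of the ranks of $\epsilon_i\pm\delta x_i$, that is, of $\pi(\beta\mp\delta)$. Since ties at $\beta\mp\delta$ have probability zero,
$$e_N(T,\delta):=P\{|\tilde\beta_T-\beta|>\delta\}=P_+\{T\le0\}+P_-\{T>0\}.\tag{4}$$
The best exponent of cograduation estimators is
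$$C^*(\delta)=\limsup_{N\to\infty}\Big(-\frac1N\log\min_T e_N(T,\delta)\Big),$$
the minimum being taken over all monotone indices.

## 3. The bound for equivariant estimators

An estimator is *equivariant* if adding $bx_i$ to every $Y_i$ adds $b$ to its value. Least squares and the estimators (3) are equivariant. Put
$$k(t,y)=\sqrt{f(y-t)f(y+t)},\qquad \rho(t)=\int k(t,y)\,dy .$$
The function $\rho$ is even and continuous, and $\rho\le\rho(0)=1$. Define
$$C(\delta)=-\log\int\rho(\delta x)g(x)\,dx\ \text{ in (R)},\qquad C(\delta)=-\int g(x)\log\rho(\delta x)\,dx\ \text{ in (F)}.$$
In design (F) it is always assumed that $\rho>0$ on $[-\delta,\delta]$. The next statement is the regression form of the bound in [9].

**Proposition 1.** *For any $f$ and any sequence of equivariant estimators,*
$$P\{|\hat\beta-\beta|>\delta\}\ge e^{-NC(\delta)+o(N)}.$$

*Proof.* Let $p_\pm$ be the density of the data when $\beta=\pm\delta$; in (R) the data are regarded as $N$ iid pairs. By equivariance the error probability equals $\int_{\hat\beta<0}p_++\int_{\hat\beta>0}p_-$. The set $\{\hat\beta=0\}$ is null, because it meets every line parallel to $(x_1,\dots,x_N)$ at most once. Hence the error probability is at least
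$$\int\min(p_+,p_-)=A_N\,{\rm E}_*e^{-|\Lambda|/2}\ge A_N\exp\Big\{-\tfrac12({\rm E}_*\Lambda^2)^{1/2}\Big\}.$$
Here $A_N=\int\sqrt{p_+p_-}=e^{-NC(\delta)+o(N)}$, the expectation refers to the product density $\sqrt{p_+p_-}/A_N$, and
$$\Lambda=\sum_iJ(x_i,Y_i),\qquad J(x,y)=\log\frac{f(y-\delta x)}{f(y+\delta x)}.$$
The design is symmetric, $k(\delta x,y)$ is even in $x$ and $J$ is odd in $x$, so ${\rm E}_*\Lambda=0$. From $J^2\le8\cosh(J/2)$ one gets $\int J(x,y)^2k(\delta x,y)\,dy\le8$. Thus ${\rm E}_*\Lambda^2=O(N)$. ∎

## 4. The best index and related properties

Consider the index
$$T_\delta(\pi)=P_+(\pi)-P_-(\pi).$$
It depends on $f$, $g$ and $\delta$, but on the data only through the ranking. By the symmetry of the design, it changes sign when the order of the $x_i$'s is reversed.

**Theorem 1.** *If $f$ is log-concave, then $T_\delta$ is monotone. Moreover, for every $N$ and every monotone index $T$,*
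$$e_N(T,\delta)\ge e_N(T_\delta,\delta)=\sum_\pi\min\{P_+(\pi),P_-(\pi)\}.$$

*Proof.* The argument for monotonicity goes back to Savage [14]. Given the design,
$$P_+(\pi)=\int_{y_1<\dots<y_N}\prod_if(y_{\pi_i}-\delta x_i)\,dy_1\cdots dy_N .\tag{5}$$
For $x<x'$ and $y<y'$, log-concavity gives
$$f(y-\delta x)f(y'-\delta x')\ge f(y'-\delta x)f(y-\delta x').$$
So $P_+$ is monotone, also after averaging over a random design. In the same way $-P_-$ is monotone. The second statement follows from (4). ∎

Monotonicity makes the confidence interval of [4] available. For every continuous error distribution, whether or not it is the one used to build the index, $\pi(\beta)$ is uniformly distributed. Apart from the points where ties occur, $\{b:|T_\delta(\pi(b))|\le t\}$ is therefore an interval. Its coverage probability is exactly the proportion of permutations with $|T_\delta|\le t$.

In design (F), formula (5) can be evaluated by $N$ successive one-dimensional integrations. The estimate is then found by bisection among the ordered pairwise slopes.

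## 5. The error exponent of $\tilde\beta$

**Theorem 2.** *Let $f$ be any log-concave density. Then*
$$\lim_{N\to\infty}\frac1N\log P\{|\tilde\beta_{T_\delta}-\beta|>\delta\}=-C(\delta)$$
*in each of the following cases:*

i) *in design* (R), *for every $\delta>0$;*

ii) *in design* (F), *for every $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on $f$.*

*In* ii), *any $\delta_0$ such that $f(y-\delta_0)f(y+\delta_0)\ge f(y)^2/4$ for all $y$ is a valid choice.*

Neither symmetry of $f$ nor finite Fisher information is required. Uniform and exponential errors, for instance, are included.

Let $M_\pm$ be the distribution on the plane with density $m_\pm(x,y)=g(x)f(y\mp\delta x)$, and let $K(\cdot|\cdot)$ denote the Kullback–Leibler divergence. A distribution $Q$ on the plane is called *admissible* if it is absolutely continuous and, in design (F), its first marginal is $\Gamma$.

For any $Q$ with marginal distribution functions $Q_1,Q_2$, let ${\rm cop}(Q)$ be the law under $Q$ of $(Q_1(X),Q_2(Y))$. For admissible $Q$ this is its copula. For the empirical distribution of a sample with ranking $\pi$, it is the measure $\mu_\pi$ which puts mass $1/N$ at each point $(i/N,\pi_i/N)$. Spaces of measures carry the weak topology.

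The first lemma is a standard contraction argument; for iid pairs the corresponding large deviation principle is given in [15].

**Lemma 1.** *Let $0<c<\infty$, and let $\mathcal K_\pm$ be the set of admissible $Q$ with $K(Q|M_\pm)\le c$. The sets ${\rm cop}(\mathcal K_\pm)$ are compact. If $O_\pm$ are open sets containing them, then*
$$P_\pm\{\mu_\pi\notin O_\pm\}\le e^{-Nc+o(N)}.$$

*Proof.* Let $L_N$ be the empirical distribution of the points $(x_i,\epsilon_i\pm\delta x_i)$. The sets $\mathcal K_\pm$ are compact, and $L_N$ falls in a closed set disjoint from $\mathcal K_\pm$ with probability at most $e^{-Nc+o(N)}$. In (R) this is Sanov's theorem ([16], Theorem 6.2.10).

In (F), $L_N$ is exponentially tight, because the $x_i$'s are bounded and the errors are iid. By [16], Theorem 4.5.3, the upper bound holds with rate
$$\sup_h\Big\{\int h\,dQ-\int\log\Big(\int e^{h(x,y)}f(y\mp\delta x)\,dy\Big)g(x)\,dx\Big\},$$
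where $h$ ranges over bounded continuous functions. Functions of $x$ alone show that the rate is infinite unless $Q_1=\Gamma$. Jensen's inequality and the variational formula for $K$ show that it is at least $K(Q|M_\pm)$.

If $Q^{(n)}\to Q$ and $Q$ has continuous marginals, the marginal distribution functions converge uniformly, so ${\rm cop}(Q^{(n)})\to{\rm cop}(Q)$. Hence ${\rm cop}(\mathcal K_\pm)$ is compact, and the interior of ${\rm cop}^{-1}(O_\pm)$ contains $\mathcal K_\pm$. It remains to apply the upper bound to the complement of that interior. ∎

The heart of the proof is the following inequality.

**Lemma 2.** *Under the assumptions of Theorem 2, if $Q_+$ and $Q_-$ are admissible and have the same copula, then*
$$K(Q_+|M_+)+K(Q_-|M_-)\ge2C(\delta).\tag{6}$$

*Proof.* Both divergences may be assumed finite. Let $(U_1,U_2)$ follow the common copula. Applying the marginal quantile functions of $Q_\pm$ to it gives $(X_\pm,Y_\pm)$ with law $Q_\pm$. As in displacement interpolation [17], consider the midpoints
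$$X=\tfrac12(X_++X_-),\qquad Y=\tfrac12(Y_++Y_-).$$
Since $X_+$ and $X_-$ are strictly increasing functions of $U_1$, their half-difference is a 1-Lipschitz function of $X$. The same holds for $Y$. Extending these functions to the line, one can write
$$X_\pm=X\pm\xi(X),\qquad Y_\pm=Y\pm\eta(Y),$$
with $\xi$ and $\eta$ 1-Lipschitz. In (F) one takes $\xi=0$.

The maps $x\pm\xi(x)$ and $y\pm\eta(y)$ are non-decreasing and Lipschitz, and $X_\pm,Y_\pm$ have no atoms. Hence
$$P\{X\le x,\ Y\le y\}=P\{X_\pm\le x\pm\xi(x),\ Y_\pm\le y\pm\eta(y)\}.$$
If $q_\pm$ is the density of $Q_\pm$, a change of variables shows that $(X,Y)$ has density
$$q=q_\pm(x\pm\xi,y\pm\eta)\,(1\pm\xi')(1\pm\eta'),$$
with either choice of sign. Define $n_\pm$ by the same expression with $m_\pm$ in place of $q_\pm$. Then $K(Q_\pm|M_\pm)={\rm E}\log(q/n_\pm)(X,Y)$, and therefore
$$K(Q_+|M_+)+K(Q_-|M_-)=-2\,{\rm E}\log\frac{\sqrt{n_+n_-}}{q}(X,Y).\tag{7}$$
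Direct substitution gives
$$\sqrt{n_+n_-}=\sqrt{g(x+\xi)g(x-\xi)}\ \ k\big(\delta x-\eta(y),\,y-\delta\xi(x)\big)\ w,$$
where
$$w=\sqrt{(1-\xi'(x)^2)(1-\eta'(y)^2)}\le\min\{1,\ 1-\xi'(x)\eta'(y)\}.\tag{8}$$

*Design* (R). By log-concavity, the factor containing $g$ is at most $g(x)$. Substitute $y=z+\delta\xi(x)$, which preserves area, and put
$$t_z(x)=\delta x-\eta\big(z+\delta\xi(x)\big).$$
This function is Lipschitz and non-decreasing in $x$. Its derivative is $\delta(1-\xi'\eta')$ for almost all $(x,z)$. For almost every $z$ and all $r,s\ge0$, the two bounds in (8) thus give
$$\int w\,\mathbf 1\{|x|\le r\}\,\mathbf 1\{|t_z(x)|\le\delta s\}\,dx\le\min(2r,2s)=\int\mathbf 1\{|x|\le r\}\,\mathbf 1\{|\delta x|\le\delta s\}\,dx .$$
Both $g$ and $k(\cdot,z)$ are even and log-concave, so their upper level sets are intervals centred at zero. Integrating over the two levels yields
$$\int w\,g(x)\,k(t_z(x),z)\,dx\le\int g(x)\,k(\delta x,z)\,dx .$$
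Integration in $z$ now gives $\iint\sqrt{n_+n_-}\le e^{-C(\delta)}$. Jensen's inequality in (7) proves (6).

*Design* (F). Here $X$ has density $g$, so ${\rm E}\log\rho(\delta X)=-C(\delta)$. By Jensen's inequality, (7) is at least
$$2C(\delta)-2\log\iint\frac{g(x)}{\rho(\delta x)}\,k(\delta x-\eta(y),y)\sqrt{1-\eta'(y)^2}\,dx\,dy .$$
The density $g$ is a mixture of uniform densities on $[-r,r]$, $r\le1$. For each of them the double integral is at most 1, by Lemma 3 of the Appendix applied with $r\delta$ in place of $\delta$. ∎

*Proof of Theorem 2.* Let $0<c<C(\delta)$. By Lemma 2 the compact sets ${\rm cop}(\mathcal K_+)$ and ${\rm cop}(\mathcal K_-)$ are disjoint, so they have disjoint open neighbourhoods $O_\pm$. Theorem 1 and Lemma 1 give
$$e_N(T_\delta,\delta)\le P_+\{\mu_\pi\notin O_+\}+P_-\{\mu_\pi\in O_+\}\le e^{-Nc+o(N)}.$$
Let $c$ increase to $C(\delta)$. The opposite inequality is Proposition 1. ∎

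## 6. Errors which are not log-concave

In this section $f$ is positive on the line and absolutely continuous, with $I(f)=\int f'^2/f<\infty$. Let $F$ be its distribution function. The function $j=f\circ F^{-1}$ vanishes at 0 and 1, and $\int_0^1j'^2=I(f)$. Let $\hat j$ be its least concave majorant, and define a distribution function $\hat F$ by
$$\hat F^{-1}(u)=\int_{1/2}^u\frac{dv}{\hat j(v)}.$$
Its density $\hat f=\hat j\circ\hat F$ is log-concave, because $(\log\hat f)'=\hat j'\circ\hat F$ is non-increasing.

Feng, Kao, Xu and Samworth [18] identify $I(\hat f)=\int_0^1\hat j'^2$ as the information available to convex M-estimators. By their Theorem 2(d), $I(\hat f)\le I(f)$, with equality if and only if $f$ is log-concave. The same quantity limits every monotone index, linear or not. The coupling used below is of the kind introduced in [19].

**Theorem 3.** *Let $f$ be as above. For every $N$, $\delta$ and monotone index $T$, the probability $e_N(T,\delta)$ is at least as large under $f$ as under $\hat f$. In both designs,*
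$$\limsup_{\delta\to0}\frac{C^*(\delta)}{C(\delta)}\le\frac{I(\hat f)}{I(f)}.$$
*Hence $C^*(\delta)=C(\delta)$ for all small $\delta$ if and only if $f$ is log-concave.*

*Proof.* Write $\epsilon_i=F^{-1}(U_i)$ and $\hat\epsilon_i=\hat F^{-1}(U_i)$ with the same uniform variables. Since $\hat j\ge j$, the difference $\hat\epsilon_i-\hat\epsilon_l$ has the sign of $\epsilon_i-\epsilon_l$ and is no larger in absolute value. Thus every inversion of the sequence $\hat\epsilon_i+\delta x_i$ is an inversion of $\epsilon_i+\delta x_i$. Likewise every inversion of $\epsilon_i-\delta x_i$ is an inversion of $\hat\epsilon_i-\delta x_i$. By (2), both terms in (4) are at least as large under $f$ as under $\hat f$.

Proposition 1, applied to $\hat f$, gives $C^*(\delta)\le\hat C(\delta)$ for small $\delta$, where $\hat C$ is the bound computed from $\hat f$. The function $\sqrt f$ has a derivative in $L^2$ with squared norm $I(f)/4$. Therefore $1-\rho(t)\le t^2I(f)/2$, with asymptotic equality as $t\to0$. By dominated convergence,
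$$C(\delta)\sim\tfrac12\,\delta^2I(f)\int x^2g(x)\,dx,$$
and similarly for $\hat C$. This proves the displayed bound. The last statement follows from it and from Theorem 2. ∎

## 7. Asymptotic relative efficiency in three cases

An estimator with exponent $c>0$ needs about $c^{-1}\log(1/p)$ observations to bring its error probability below $p$, as $p\to0$. A ratio of exponents is thus a limiting ratio of sample sizes. Theorem 2 says that, in this sense, the best cograduation estimator has efficiency one relative to the best equivariant estimator.

Let $\gamma$ be the standard normal law, with density $\phi$ and distribution function $\Phi$. The following inequality of Fathi [20] will be used. If $Z_1,Z_2$ are non-decreasing functions of one random variable, with laws $\nu_1,\nu_2$, and ${\rm E}Z_1=0$, then
$${\rm E}(Z_1-Z_2)^2\le2K(\nu_1|\gamma)+2K(\nu_2|\gamma).\tag{9}$$
The case $\nu_1=\gamma$ is due to Talagrand [21].

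### 1) Normal

Here $\rho(t)=e^{-t^2/2}$. The bound is $C(\delta)=\delta^2/6$ in the equally spaced design, and $C(\delta)=\frac12\log(1+\delta^2)$ in design (R) with $g=\phi$. Least squares attains both for every $\delta$.

**Theorem 4.** *Let $f=\phi$.*

a) *In the equally spaced design, the single index $T_{\sqrt6}$ attains the exponent $\delta^2/6$ for every $\delta\le\sqrt6$.*

b) *In the same design, $C^*(\delta)<\delta^2/6$ for every $\delta>3$.*

c) *In design* (R) *with $g=\phi$, one sequence of monotone indices, not depending on $\delta$, attains the exponent of least squares for every $\delta>0$.*

*Proof.* a) First, (6) holds for $\delta\le\sqrt6$. Use the coupling of Lemma 2, and let $\nu_\pm$ be the law of $Y_\pm$. Let $\mathcal I$ be the mutual information of the common copula. When the divergences are finite, $Y_\pm$ has finite variance and
$$K(Q_\pm|M_\pm)=\frac{\delta^2}{6}+\mathcal I+K(\nu_\pm|\gamma)\mp\delta\,{\rm E}(XY_\pm).$$
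Centring $Y_\pm$ does not increase the right-hand side, so assume ${\rm E}Y_\pm=0$. The difference $\Delta=Y_+-Y_-$ is a function of $U_2$. For $X$ uniform on $[-1,1]$ one has $\log{\rm E}e^{sX}\le s^2/6$. The variational formula for $K$, applied conditionally on $U_2$ with $s=\delta\Delta/2$, together with (9), gives
$$\delta\,{\rm E}(X\Delta)\le2\mathcal I+\frac{\delta^2}{12}{\rm E}\Delta^2\le2\mathcal I+\frac{\delta^2}{6}\big\{K(\nu_+|\gamma)+K(\nu_-|\gamma)\big\}.$$
This proves (6). As in Theorem 2, $T_{\sqrt6}$ attains the bound at $\delta=\sqrt6$.

Next, let ${\rm E}_0$ refer to $\beta=0$ and put $S=\sum_ix_iY_i$. For any set $A$ of rankings,
$$e^{\delta^2\sum x_i^2/2}P_\pm(A)={\rm E}_0(\mathbf 1_Ae^{\pm\delta S}).$$
For $0<r\le r_1$, Jensen's inequality gives
$${\rm E}_0(\mathbf 1_Ae^{\pm rS})\le\big\{{\rm E}_0(\mathbf 1_Ae^{\pm r_1S})\big\}^{r/r_1}.\tag{10}$$
Take $r=\delta$ and $r_1=\sqrt6$, with $A=\{T_{\sqrt6}\le0\}$ for the upper sign and its complement for the lower sign. The right-hand side is at most $e^{o(N)}$, which proves a).

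c) Put $r=\delta/\sqrt{1+\delta^2}$. The density $\sqrt{1-r^2}\,\phi(x)\phi(y)e^{\pm rxy}$ has the same copula as $M_\pm$. Hence
$$e^{NC(\delta)}P_\pm(A)={\rm E}_0(\mathbf 1_Ae^{\pm rS}).$$
By Theorem 2 and a diagonal argument, one can choose $\delta_N\to\infty$ so slowly that $e^{NC(\delta_N)}e_N(T_{\delta_N},\delta_N)=e^{o(N)}$. By (10), the indices $T_{\delta_N}$ attain the bound at every fixed $\delta$.

b) Let $\|\cdot\|$ be the norm of $L^2(\gamma)$. Choose a smooth even function $\psi$, bounded together with its derivative, such that $\int\psi\,d\gamma=0$ and
$$\|\psi\|^2+\|\psi'\|^2<\frac{\delta^2}{3}\|\psi\|^2 .$$
This is possible for $\delta>3$, by approximating $z^2-1$, for which $\|\psi'\|^2=2\|\psi\|^2$.

For small $s>0$, let $Z_i$ be independent with densities $\phi(z)\{1+s\delta x_i\psi(z)\}$. The maps $z\pm s\psi(z)$ are increasing, so the two samples $Z_i\pm s\psi(Z_i)$ have the same ranking. Their log-likelihood ratios with respect to $\epsilon_i\pm\delta x_i$ are $\sum_i\ell_\pm(x_i,Z_i)$, where
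$$\ell_\pm(x,z)=\log(1+s\delta x\psi)-\log(1\pm s\psi')\pm z(s\psi-\delta x)+\tfrac12(s\psi-\delta x)^2 .$$
The summands have bounded variances. Their averages therefore converge in probability to the limits of their mean values, which are
$$K_\pm=\frac{\delta^2}{6}+\frac{s^2}{2}\Big(\|\psi\|^2+\|\psi'\|^2-\frac{\delta^2}{3}\|\psi\|^2\Big)+O(s^3).$$
Fix $s$ and $c$ with $K_\pm<c<\delta^2/6$. For any $T$, one of the events $\{T\le0\}$ and $\{T>0\}$ has probability at least $1/2$ under the common law of the ranking. A change of measure in the corresponding term of (4) gives $e_N(T,\delta)\ge(\frac12-o(1))e^{-Nc}$, uniformly in $T$. ∎

The exact point between $\sqrt6$ and 3 at which the loss begins is not determined here.

### 2) Double exponential

Let $f(y)=\frac12e^{-|y|}$ and take the equally spaced design. Then
$$k(t,y)=\tfrac12e^{-\max(|t|,|y|)},\qquad\rho(t)=(1+|t|)e^{-|t|},$$
and Theorem 2 applies for $\delta\le\log2$. For smaller $\delta$ the integrals (5) can be avoided. Let $Q_*$ have density $k(\delta x,y)/\{2\rho(\delta x)\}$ for $|x|\le1$. Let $H$ be its second marginal distribution function, and put $z_l=H^{-1}\big((l-\frac12)/N\big)$.

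**Proposition 2.** *In this setting, if $\delta\le\frac12\log(\pi/2)$, the exponent $C(\delta)$ is attained by the monotone index*
$$T(\pi)=\sum_i\big(|z_{\pi_i}+\delta x_i|-|z_{\pi_i}-\delta x_i|\big).$$

With $\delta x_l$ in place of $z_l$, this index is a multiple of (1). A change of scores is thus all that Gini's formula needs.

*Proof.* The function $J(x,y)=|y+\delta x|-|y-\delta x|$ has increasing differences, so $T$ is monotone. Put
$$\tau(\mu)=\int J\big(2u-1,H^{-1}(v)\big)\,d\mu(u,v).$$
The integrand extends continuously to the closed unit square. Hence $\tau$ is continuous, and $T(\pi)/N-\tau(\mu_\pi)\to0$ uniformly in $\pi$.

Let $(X,Y)$ have an admissible law $Q$ with $K(Q|M_+)<\infty$. Put $Z=H^{-1}(Q_2(Y))$, so that $\tau({\rm cop}(Q))={\rm E}J(X,Z)$. One has
$$K(Q|M_+)=C(\delta)+K(Q|Q_*)-\tfrac12{\rm E}J(X,Y).$$
Let $\chi(y)$ be the point of $[-\delta,\delta]$ nearest to $y$. The function $\frac12\{J(x,y)-J(x,z)\}$ is odd in $x$ and bounded in absolute value by $|\chi(y)-\chi(z)|$. Under $Q_*$ the law of $X$ given $Y$ is symmetric. The variational formula given $Y$, with $\log\cosh s\le s^2/2$, therefore yields
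$$\tfrac12{\rm E}\{J(X,Y)-J(X,Z)\}\le K(Q|Q_*)-K(Q_2|H)+\tfrac12{\rm E}\{\chi(Y)-\chi(Z)\}^2 .$$
On $[-\delta,\delta]$ one has $H'\ge e^{-\delta}/2\ge(2\pi)^{-1/2}$, so $\chi\circ H^{-1}\circ\Phi$ is 1-Lipschitz. Applying (9) to $\Phi^{-1}(H(Z))$ and $\Phi^{-1}(H(Y))$ bounds the last term by $K(Q_2|H)$. Consequently
$$K(Q|M_+)\ge C(\delta)-\tfrac12\tau({\rm cop}(Q)).$$
By reflection in $x$, the same holds for $M_-$ with $-\tau$ in place of $\tau$. For $0<c<C(\delta)$, apply Lemma 1 with $O_\pm=\{\pm\tau>C(\delta)-c\}$. Then (4) gives $e_N(T,\delta)\le e^{-Nc+o(N)}$, and Proposition 1 completes the proof. ∎

### 3) Cauchy

This density is not log-concave, and $I(\hat f)/I(f)\simeq0.878$ by [18]. By Theorem 3, as $\delta\to0$ no monotone index can secure more than this fraction of the bound $C(\delta)$, even if it is built for the Cauchy distribution.

## Appendix

**Lemma 3.** *For every log-concave density $f$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every 1-Lipschitz function $\eta$,*
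$$\int\!\!\int_{-\delta}^{\delta}\frac{k(t-\eta(y),y)}{\rho(t)}\sqrt{1-\eta'(y)^2}\,dt\,dy\le2\delta.\tag{11}$$
*Any $\delta_0$ such that $k(\delta_0,y)\ge f(y)/2$ for all $y$ is a valid choice.*

*Proof.* By Prékopa's theorem [22], $\rho$ is log-concave. Hence $W=1/\rho$ is even and convex where it is finite, and $W\ge W(0)=1$. For $u\ge0$ put
$$A_y(u)=\int_{-\delta}^{\delta}W(t)\,k(t-u,y)\,dt,$$
$$D_y(r,u)=\int_{-r}^{r}\{k(t,y)-k(t-u,y)\}\,dt=\int_0^u\{k(r-s,y)-k(r+s,y)\}\,ds .$$
For $r\ge0$ the last integrand is non-negative, so $D_y$ is non-negative and non-decreasing in $u$. The left side of (11) is $\int A_y(|\eta|)\sqrt{1-\eta'^2}\,dy$, and the right side is $\int A_y(0)\,dy$. Writing $W(t)=W(\delta)-\int_{|t|}^\delta W'$, one obtains
$$A_y(u)-A_y(0)=-W(\delta)D_y(\delta,u)+\int_0^\delta W'(r)D_y(r,u)\,dr.\tag{12}$$

*Step 1: regular points.* Call $y$ *regular* if $k(\delta,y)\ge f(y)/2$. Fix such a $y$, omit it from the notation, and let $0\le r\le\delta$ and $s\ge0$. Then $k(r-s)\le2k(\delta-s)$. For $s\ge\delta$ this follows from unimodality, and for $s<\delta$ from $k(0)\le2k(\delta)$.

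If $k(r-s)>0$, log-concavity also gives
$$\frac{k(r+s)}{k(r-s)}\ge\frac{k(\delta+s)}{k(\delta-s)}.$$
In every case, therefore, $k(r-s)-k(r+s)\le2\{k(\delta-s)-k(\delta+s)\}$. Thus $D_y(r,u)\le2D_y(\delta,u)$, and (12) gives
$$A_y(u)-A_y(0)\le-\{2-W(\delta)\}D_y(\delta,u).\tag{13}$$
If every $y$ is regular, then $W(\delta)\le2$ and (11) follows. Regularity persists when $\delta$ decreases, so the last statement of the lemma is proved.

*Step 2: reduction of the general case.* Take $\delta$ so small that $W(\delta)\le3/2$ and $W'\le L$ on $[0,\delta]$, with $L$ depending only on $f$. For every $y$,
$$\int_0^\delta D_y(r,u)\,dr\le f(y)\min(u^2,\delta^2).$$
This follows from $\int_0^\infty\{k(r-s,y)-k(r+s,y)\}\,dr\le2sf(y)$ and from $D_y(r,u)\le2rf(y)$.

Let $\zeta=\min(|\eta|,\delta)$, and let $B$ be the set of points which are not regular. By (12) and (13),
$$A_y(|\eta|)\le A_y(0)-\tfrac12D_y(\delta,\zeta)+Lf\zeta^2\mathbf 1_B .$$
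Multiply by $\sqrt{1-\eta'^2}\le1-\zeta'^2/2$ and use $D_y(\delta,\zeta)\le A_y(0)$. The left side of (11) is then at most
$$2\delta-\tfrac12\mathcal D-\tfrac14\mathcal J+L\int_Bf\zeta^2,$$
where
$$\mathcal D=\int D_y(\delta,\zeta(y))\,dy,\qquad\mathcal J=\int A_y(0)\,\zeta'(y)^2\,dy .$$
It suffices to prove that
$$\int_Bf\zeta^2\le o(1)\,(\mathcal D+\mathcal J)\qquad\text{as }\delta\to0,\tag{14}$$
uniformly over 1-Lipschitz functions $\zeta$ with values in $[0,\delta]$.

Let $(\omega_0,\omega)$ be the interior of the support of $f$. For small $\delta$, the set $B$ misses any given compact subset of it. By reflection it is enough to treat $B\cap[m,\omega)$, where $m$ is a fixed point of $(\omega_0,\omega)$ at which $V=-\log f$ is differentiable. Below, $\kappa$ denotes positive constants depending only on $f$ and $m$, which may change from line to line.

*Step 3: the tail.* Put $\bar F(y)=\int_y^\infty f$. The hazard rate $f/\bar F$ is continuous and non-decreasing on $(\omega_0,\omega)$. For small $\delta$,
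$$f(y+s')\le2f(y+s)\qquad(y\ge m,\ -\delta\le s\le s'\le\delta).\tag{15}$$
This holds at $y=m$ by continuity, and it extends to $y>m$ by log-concavity. Hence, for $m\le y<\omega$,
$$A_y(0)\ge\bar F(y)-\bar F(y+\delta)\ge\bar F(y)\big(1-e^{-\delta f(y)/\bar F(y)}\big)\ge\tfrac12\min\{\bar F(y),\delta f(y)\}.\tag{16}$$

If $y\in B\cap[m,\omega)$, then (15) gives $f(y+\delta)<f(y)/2$. By log-concavity, $f(y+s)\le2^{-s/\delta}f(y)$ for $s\ge\delta$. Together with (15), this yields $\bar F(y)\le3\delta f(y)$.

If the hazard rate is bounded, there are no such points for small $\delta$. Otherwise, let $y_1>m$ be the first point with $\bar F(y_1)=3\delta f(y_1)$. Then $B\cap[m,\omega)\subset[y_1,\omega)$, and $y_1\to\omega$ as $\delta\to0$. Integration by parts gives
$$\int_{y_1}^\omega f\zeta^2=\bar F(y_1)\zeta(y_1)^2+2\int_{y_1}^\omega\zeta\zeta'\bar F .$$
Now $2\zeta\zeta'\bar F\le\frac12f\zeta^2+2\zeta'^2\bar F^2/f$. On $[y_1,\omega)$ one has $\bar F\le3\delta f$ and, by (16), $\bar F\le6A_y(0)$. Therefore
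$$\int_{y_1}^\omega f\zeta^2\le6\delta f(y_1)\zeta(y_1)^2+72\,\delta\mathcal J .$$
It remains to show that
$$\delta f(y_1)\zeta(y_1)^2\le o(1)\,(\mathcal D+\mathcal J).\tag{17}$$

*Step 4: the case $f(\omega-)>0$.* Here $\omega$ is finite and $\omega-y_1\sim3\delta$. Put $y_2=\omega-\delta$. By (16), $A_y(0)\ge\kappa\delta$ on $[y_1,y_2]$. The Cauchy–Schwarz inequality gives $\mathcal J\ge\kappa\{\zeta(y_1)-\zeta(y_2)\}^2$.

If $|y-y_2|<s\le\delta$, then $k(\delta+s,y)=0$ and $k(\delta-s,y)\ge\kappa$. Since $\zeta$ is 1-Lipschitz,
$$D_y(\delta,\zeta(y))\ge\kappa\,\big(\zeta(y_2)-2|y-y_2|\big)_+ .$$
Integrating in $y$ gives $\mathcal D\ge\kappa\,\zeta(y_2)^2$. Thus $\mathcal D+\mathcal J\ge\kappa\,\zeta(y_1)^2$, and (17) follows because $f$ is bounded.

*Step 5: the case $f(\omega-)=0$.* Here $V'(y)\to\infty$ as $y\to\omega$; otherwise $\omega$ would be infinite and the hazard rate bounded. Fix a point of differentiability $m'>m$ with $V'(m')>V'(m)$. Let $\zeta_0$ be the minimum of $\zeta$ on $[m,m']$.

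For $y\in[m,m']$ and $0\le s\le\delta$, the inequality $p-q\ge q\log(p/q)$ gives
$$k(\delta-s,y)-k(\delta+s,y)\ge\kappa\int_{\delta-s}^{\delta+s}\{V'(y+t)-V'(y-t)\}\,dt .$$
As $t\to0$, the integral of the expression in braces over $y\in[m,m']$ is asymptotic to $2t\{V'(m')-V'(m)\}$. Integrating in $y$, and then over $0\le s\le\zeta_0$, gives $\mathcal D\ge\kappa\delta\zeta_0^2$.

For small $\delta$ one has $y_1>m'$, and (16) gives $A_y(0)\ge\delta f(y)/2$ on $[m,y_1]$. By the Cauchy–Schwarz inequality,
$$\{\zeta(y_1)-\zeta_0\}^2\le\frac{2\mathcal J}{\delta}\int_m^{y_1}\frac{dy}{f(y)} .$$
Combining the two estimates,
$$\delta f(y_1)\zeta(y_1)^2\le\frac{2f(y_1)}{\kappa}\,\mathcal D+4\mathcal J\int_m^{y_1}e^{V(y)-V(y_1)}\,dy .$$
Here $f(y_1)\to0$. For any $a>0$, split the last integral at a fixed point beyond which $V'\ge a$. The first part tends to zero and the second is at most $1/a$, so the integral tends to zero. This proves (17), hence (14) and the lemma. ∎
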